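\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Ls}{\mathcal{L}}

\begin{document}
\title{A Square-Root-of-Horizon Barrier for Sweep Methods in Convex Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case number of passes over the horizon needed to solve a convex optimal control problem with linear dynamics. We consider all methods that sweep backward and forward in time and learn a number of bits about the stage costs that is at most quasi-polynomial in the horizon $T$. Within this budget, the class includes Fourier--Hermite dynamic programming with any covariance schedule, as well as differential and dual dynamic programming. For every $\eta>0$ and all large $T$, we construct time-varying problems with Lipschitz costs and state dimension polylogarithmic in $T$, on which every such method needs $T^{1/2-\eta}$ sweeps to reach a fixed accuracy in the total cost. The exponent $1/2$ is optimal, because an interior-point method attains it.
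\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{M}{ost} numerical methods for optimal control inherit their organization from dynamic programming \cite{bellman}. They pass through the stages in temporal order, replace the value function by something small enough to store, and repeat. Differential dynamic programming (DDP) \cite{jacobson} and the iterative linear quadratic regulator \cite{li} use Taylor expansions, dual dynamic programming \cite{pereira} uses cutting planes, and interior-point methods use Riccati recursions \cite{rao}. One pass takes time linear in the horizon $T$, and a Riccati pass can be parallelized to $O(\log T)$ steps \cite{sarkka}. The efficiency of these methods therefore depends on how many passes they need.

Hassan and S\"arkk\"a \cite{hassan} proposed Fourier--Hermite dynamic programming (FHDP), in which Gaussian averages take the place of derivatives. Such averages look beyond the nominal trajectory and exist for non-smooth costs. Their analysis is local, and they left open how much a covariance schedule could accelerate the method. Adaptive smoothing is also used in \cite{lelidec}. This raises a general question. Can any schedule, any higher-order expansion, or any other compact model of the value function make the number of passes essentially independent of the horizon, at least for convex problems?

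For convex problems with $m$ variables per stage, interior-point methods with a universal barrier \cite{nn,dong} need $\sqrt{Tm}$ iterations, up to logarithms. The bounds for dual dynamic programming are exponential in the state dimension \cite{lan,leclere}, or dimension-free and intended for short horizons \cite{barros}. Lower bounds have been proved for particular families of algorithms \cite{todd,zhang}. The algorithm-independent bounds for parallel convex optimization \cite{nemirovski,bubeck} grow with the dimension of a single unknown function, here $m$. Bounds on passes over a stream of linear constraints \cite{guha,assadi} concern one low-dimensional variable shared by all constraints. To our knowledge, no earlier result excludes a method whose number of passes is polynomial in $m$, $\log T$, and the number of correct digits.

This paper shows that no such method exists with polynomially many cost evaluations, and that the interior-point exponent is optimal. We allow arbitrary computation and arbitrary questions about each stage cost, and only require the answers to total at most $\exp((\log T)^b)$ bits for a fixed $b$. For every $\eta>0$ and large $T$, reaching accuracy $1/100$ in the total cost then takes $T^{1/2-\eta}$ passes on some problems with $1$-Lipschitz convex costs and polylogarithmic state dimension. This holds even if only the first control is requested.

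The proof hides a long chain of table look-ups in a low-dimensional convex problem. Chains are classical in oracle lower bounds \cite{nemirovski}. Our information argument adapts pointer chasing \cite{nw93,guha}, and our almost disjoint sets are the polynomial designs of \cite{nw94}. The difficulty is that each convex, low-dimensional link is slightly inexact, and the errors add up along the chain. The new ingredient is a routing scheme in which about $K^2$ links implement $K$ consecutive look-ups with no more error than a single link. Nesting this scheme produces the square root.

Sec.~\ref{sec:model} defines the class of methods, and Sec.~\ref{sec:family} constructs the hard problems. Sec.~\ref{sec:theory} proves the lower bound and the matching upper bound. Sec.~\ref{sec:conclusion} discusses their scope.

\section{Sweep Methods for Optimal Control}
\label{sec:model}
This section specifies the problems and what a method may do with them.

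\subsection{Problem formulation}
Let $z_k=(x_k,u_k)\in\mathbb{R}^m$ collect the state $x_k\in\mathbb{R}^n$ and the control $u_k$. We minimize
\begin{equation}
 J=\sum_{k=1}^{T}\ell_k(z_k)
\label{eq:cost}
\end{equation}
subject to
\begin{equation}
 x_1=0,\qquad x_{k+1}=A_kx_k+B_ku_k,\qquad z_k\in[-1,1]^m .
\label{eq:dyn}
\end{equation}
Each $\ell_k:\mathbb{R}^m\to\mathbb{R}$ is convex and takes values in $[0,1]$ on the cube. The optimal cost is $J^*$. A feasible trajectory is \emph{$\epsilon$-optimal} if $J\le J^*+\epsilon$, and a first control $u_1$ is $\epsilon$-optimal if it begins such a trajectory.

\subsection{Questions and sweeps}
\begin{definition}
A \emph{method} knows the dynamics and learns about the costs by asking questions. A \emph{question} names a stage $k$ and an arbitrary set of functions. Its answer is one bit, which tells whether $\ell_k$ belongs to the set. The questions and the output may depend in any way on earlier answers and on random numbers. The method uses at most $I$ \emph{sweeps} if its sequence of questions can always be cut into $I$ consecutive blocks, in each of which the stage number is non-decreasing or non-increasing.
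\end{definition}

We bound the total number of questions by $N$. Some bound is necessary, since otherwise one sweep could tabulate all costs on a fine grid, as exact dynamic programming does.

\subsection{Fourier--Hermite dynamic programming as a sweep method}
With linear dynamics, the backward pass of FHDP accesses stage $k$ only through the coefficients
\begin{equation}
 \mathbb{E}[\ell_k(\hat z_k+\Lambda_k\xi)\,H_i(\xi)],\qquad \xi\sim\mathcal{N}(0,I),\quad i=0,1,2,
\label{eq:fh}
\end{equation}
where $H_i$ are Hermite polynomials, $\hat z_k$ is the nominal point, and $\Lambda_k\Lambda_k^\top$ is the covariance. Each binary digit of \eqref{eq:fh}, or of a sigma-point approximation to it, is one question. The pass is thus one sweep, even if $\Lambda_k$ is chosen during the pass. A forward pass that tries a list of step lengths is another.

The same reasoning covers higher Hermite coefficients, derivatives, proximal steps, and solutions of one-stage subproblems, all in finite precision. On our hard problems it also covers exact evaluations of the costs (Remark~\ref{rem:exact}).

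\section{A Family of Hard Control Problems}
\label{sec:family}
Fix integers $T,N,p\ge2$ and put
\begin{equation}
\begin{gathered}
 L=\lceil\log_2(4T^3N)\rceil,\qquad a=13L^3,\qquad K=(2a)^p,\\
 \gamma=\frac1{2KL},\qquad \rho=\frac{L^2}{Ka}=\frac{2\gamma}{13},\qquad \bar f=(2a)^{2p+2}.
\end{gathered}
\label{eq:par}
\end{equation}
Assume $T\ge3\bar f$. Let $\F$ be a finite field whose size $q$ satisfies $Ka\le q<2Ka$, and put $f=Kaq$, so that $K^2\le f\le\bar f$. Let $D$ be the largest integer with $3f^D\le T$, and put $R=K^D$. Then $1\le D\le L-1$ and $R\le\sqrt T$.

\subsection{Words and signals}
The elements of $\V=\F^L$ are called \emph{letters}. A word $w$ of at most $L$ letters is read as the coefficient list of a polynomial of degree less than $L^2$, whose value at $s\in\F$ is $w(s)$. Juxtaposition denotes concatenation of words. Choose disjoint sets $S_1,\dots,S_K\subset\F$ of size $a$, with union $S$. Two different words of equal length agree at fewer than $L^2=\rho|S|$ points of $S$.

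A \emph{signal} is an array $Y\in\mathbb{R}^{S\times\F}=\mathbb{R}^f$. Its value on a word is
\begin{equation}
 Y(w)=\frac1{|S|}\sum_{s\in S}Y[s,w(s)] .
\end{equation}
This is linear in $Y$, and $|Y(w)|\le\|Y\|_\infty$. A real number also denotes the constant array. The signal $b_w$ with entries
$b_w[s,i]=(\mathbf 1\{i=w(s)\}-\rho)/(1-\rho)$ marks the word $w$. It satisfies $\|b_w\|_\infty\le1$ and
\begin{equation}
 b_w(w)=1,\qquad -2\rho\le b_w(w')\le0
\label{eq:bump}
\end{equation}
for every other word $w'$ of the same length.

\subsection{A tree of convex terms}
Take a rooted tree of depth $D$ in which every internal node has $f$ children, labeled $(s,i)\in S\times\F$. The children with $s\in S_e$ form its \emph{layer} $e$. Each node has an interval of integers. The root has $(0,R]$, and the children in layer $e$ have the $e$th of $K$ equal parts of their parent's interval. A leaf with interval $(j-1,j]$ has \emph{index} $j$.

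Words of length $l$ are \emph{routed} to nodes of depth $l$ as follows. The empty word is routed to the root. If $\kappa$ is routed to a node and $v$ is a letter, then $\sigma=\kappa v$ is routed to its children $(s,\sigma(s))$, $s\in S$.

The decision variables are signals. Each node has an input $X$ and an output $Y$, and each internal node also has signals $G_1,\dots,G_K$.

\subsubsection{Leaf terms}
The unknown data are tables $\pi_j:\V^{D+1}\to\V$, $j=1,\dots,R$. A leaf of index $j$ has the term
\begin{equation}
 \max_{\kappa,v}\,\big[X(\kappa v)-Y(\kappa\,\pi_j(\kappa v))\big]_+ ,
\label{eq:leaf}
\end{equation}
where $v\in\V$ and $\kappa$ ranges over the words routed to that leaf. An empty maximum is zero.

\subsubsection{Internal terms}
Consider an internal node of depth $l$. Denote the input and output of its child $(s,i)$ by $X_{s,i}$ and $Y_{s,i}$. For $\sigma\in\V^{l+1}$ and $v\in\V$, let
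\begin{equation}
\begin{split}
 P_e(\sigma,v)&=G_e(\sigma)+\frac1a\sum_{s\in S_e}X_{s,\sigma(s)}(\sigma v),\\
 P'_e(\sigma,v)&=G_e(\sigma)+\frac1a\sum_{s\in S_e}Y_{s,\sigma(s)}(\sigma v).
\end{split}
\label{eq:P}
\end{equation}
The node has the $K+1$ terms
\begin{equation}
\begin{split}
 \phi_0&=\max_{\kappa,v}\,[X(\kappa v)-P_1(\kappa v,v)]_+,\\
 \phi_e&=\max_{\sigma,v}\,[P'_e(\sigma,v)-P_{e+1}(\sigma,v)]_+,\quad 1\le e<K,\\
 \phi_K&=\max_{\kappa,v,v'}\,[P'_K(\kappa v,v')-Y(\kappa v')]_+ ,
\end{split}
\label{eq:router}
\end{equation}
with maxima over all $\kappa\in\V^l$, $\sigma\in\V^{l+1}$, and $v,v'\in\V$.

\subsubsection{Boundary terms}
Fix a known letter $v_0$. The input and output of the root enter two more terms,
\begin{equation}
 [1-X(v_0)]_+\quad\text{and}\quad\max_{v\ne v'}\,[Y(v)+Y(v')-5/4]_+ .
\label{eq:boundary}
\end{equation}
Let $\Phi$ be the sum of all terms. Let $\Phi_\omega$ be the sum of the terms \eqref{eq:leaf} and \eqref{eq:router} in the subtree rooted at $\omega$.

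\subsubsection{The hidden chain}
The tables determine letters $v_1,\dots,v_R$. If the intervals of the proper ancestors of a node have left endpoints $r_0,\dots,r_{l-1}$, starting from the root, the \emph{context} of the node is $v_{r_0}\cdots v_{r_{l-1}}$. All leaves of index $j$ have the same context $\kappa_j$, and it involves only $v_0,\dots,v_{j-1}$. We can therefore define
\begin{equation}
 v_j=\pi_j(\kappa_jv_{j-1}),\qquad j=1,\dots,R.
\label{eq:chain}
\end{equation}

A node is \emph{active} if its context is routed to it. The root and all ancestors of an active node are active. For an active internal node with context $\kappa$ and interval $(r,r']$, we write
\begin{equation}
 \sigma^*=\kappa v_r,\qquad v^{(e)}=v_{r+e(r'-r)/K},\quad e=0,\dots,K.
\label{eq:seed}
\end{equation}
Its children have context $\sigma^*$. The active ones are $(s,\sigma^*(s))$, so there are exactly $a$ in each layer.

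\subsection{Conversion into a control problem}
\label{ssec:convert}
The state consists of registers $0,\dots,D$. Register $0$ stores the input and output of the root. Register $l+1$ stores the signals $G_e,X_{s,i},Y_{s,i}$ of one node of depth $l$ at a time. Hence
\begin{equation}
 n=2f+D(K+2f)f\le3L\bar f^{\,2}.
\label{eq:dim}
\end{equation}
The control has the same dimension, and $A_k=I-B_k$. At a stage that \emph{loads} a register, $B_k$ is the coordinate projection onto it and the cost is zero. At every other stage, $B_k=0$.

Stage $1$ loads register $0$, and the next two stages carry the terms \eqref{eq:boundary}. The root is then scheduled by the following recursive rule. A leaf takes one stage, which carries its term. An internal node of depth $l$ takes one stage to load register $l+1$ and $K+1$ stages for its terms. It is followed by the subtrees of its children, \emph{first those in odd layers and then those in even layers}.

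The number $T_l$ of stages in a subtree at depth $l$ satisfies $T_D=1$ and $T_l+1=K+3+fT_{l+1}\le f(T_{l+1}+1)$. The schedule thus has at most $2f^D+2\le T$ stages. We pad it with stages of zero cost.

Each signal is set at exactly one stage and remains in its register until all its terms have occurred. The registers hold the signals divided by $6$, and the stage costs are the terms divided by $24$, so that
\begin{equation}
 J=\Phi/24 .
\label{eq:scale}
\end{equation}
Every term is convex and $4$-Lipschitz in $\|\cdot\|_\infty$, and lies in $[0,24]$ when the entries of the signals lie in $[-6,6]$. We obtain a problem \eqref{eq:cost}--\eqref{eq:dyn} with polyhedral costs that are $1$-Lipschitz in $\|\cdot\|_\infty$. Only the leaf stages depend on the tables.

\section{Theoretical Results}
\label{sec:theory}
We first show that a good control reveals $v_R$, and then that $v_R$ cannot be found in few sweeps. The upper bound comes last.

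\subsection{Near-optimal trajectories}
\begin{lemma}[Propagation along the chain]
\label{lem:sound}
For any choice of the signals, every active node $\omega$ with context $\kappa$ and interval $(r,r']$ satisfies
\begin{equation}
 X(\kappa v_r)\le Y(\kappa v_{r'})+\Phi_\omega .
\label{eq:sound}
\end{equation}
If $\Phi\le1/4$, then $v_R$ is the unique letter that maximizes the output of the root.
\end{lemma}
\begin{proof}
For a leaf, \eqref{eq:sound} follows from \eqref{eq:leaf} and \eqref{eq:chain}. For an internal node, average the induction hypothesis over the active children $\omega'$ in layer $e$ to get
\[
 P_e(\sigma^*,v^{(e-1)})\le P'_e(\sigma^*,v^{(e)})+\frac1a\sum_{\omega'}\Phi_{\omega'} .
\]
By \eqref{eq:router}, we also have
\[
\begin{split}
 X(\sigma^*)&\le P_1(\sigma^*,v^{(0)})+\phi_0,\\
 P'_e(\sigma^*,v^{(e)})&\le P_{e+1}(\sigma^*,v^{(e)})+\phi_e,\qquad 1\le e<K,\\
 P'_K(\sigma^*,v^{(K)})&\le Y(\kappa v_{r'})+\phi_K .
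\end{split}
\]
All terms are non-negative, so adding these inequalities proves \eqref{eq:sound}.

Let $\psi,\psi'$ be the two terms in \eqref{eq:boundary}. At the root, $Y(v_R)\ge1-\psi-\Phi_{\rm root}\ge3/4$. Every other letter has $Y(v)\le5/4+\psi'-Y(v_R)\le1/4+\Phi\le1/2$.
\end{proof}

The next lemma is the central step. Its offset $\gamma$ is the same at every depth, however many look-ups the node contains.

\begin{lemma}[A trajectory of zero cost]
\label{lem:complete}
For all tables, there are signals with entries in $[-6,6]$ and $\Phi=0$. Consequently, $J^*=0$.
\end{lemma}
\begin{proof}
Set all signals of inactive nodes to zero. Their terms then vanish. We show by induction from the leaves that an active node $\omega$, with context $\kappa$ and interval $(r,r']$, can have $\Phi_\omega=0$ with
\begin{equation}
 X=b_{\kappa v_r},\qquad Y=\gamma+(1-\gamma)\,b_{\kappa v_{r'}} .
\label{eq:ports}
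\end{equation}
By \eqref{eq:bump}, $Y(\kappa v_{r'})=1$, and $Y\ge\gamma-2\rho>0$ on all words of this length.

At a leaf, $X$ is positive only on the word $\kappa v_r$, where it equals $1$. The table maps this word to $v_{r'}$. Hence \eqref{eq:leaf} vanishes.

At an internal node, use the notation \eqref{eq:seed} and let
\[
 \alpha_e=(1-\gamma)^{e-1-K},\qquad \beta_e=(3e-2)\gamma+\alpha_e-1 .
\]
For $1\le e\le K+1$ we have $1\le\alpha_e\le2$, and $\alpha_{K+1}=1$. Since $\beta_{e+1}-\beta_e=(3-\alpha_e)\gamma$ and $\alpha_K-1\le2\gamma$,
\begin{equation}
 0\le\beta_1\le\dots\le\beta_K\le3\gamma K\le3/2 .
\label{eq:beta}
\end{equation}
Give each active child in layer $e$ its solution from the induction hypothesis, multiplied by $\alpha_e$. The terms of its subtree remain zero because they are positively homogeneous.

Let $c_e$ be the signal with entries $K\,\mathbf 1\{s\in S_e,\ i=\sigma^*(s)\}$. Then $c_e(\sigma)$ is the fraction of $S_e$ on which $\sigma$ and $\sigma^*$ agree. Choose
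\begin{equation}
 \Gamma_e=3\gamma\sum_{e'<e}c_{e'},\qquad G_e=\Gamma_e+\gamma c_e-\beta_e\,b_{\sigma^*}.
\end{equation}
With these choices, \eqref{eq:P} becomes
\begin{equation}
\begin{split}
 P_e(\sigma,v)&=G_e(\sigma)+\alpha_ec_e(\sigma)\,b_{\sigma^*v^{(e-1)}}(\sigma v),\\
 P'_e(\sigma,v)&=G_e(\sigma)+\alpha_ec_e(\sigma)\big[\gamma+(1-\gamma)\,b_{\sigma^*v^{(e)}}(\sigma v)\big].
\end{split}
\label{eq:Pexplicit}
\end{equation}
We check that no bracket in \eqref{eq:router} is positive, distinguishing two cases for the first argument $\sigma$ of $P_e$ and $P'_e$.

\emph{Case $\sigma=\sigma^*$.} Here $c_e(\sigma^*)=1$ and $G_e(\sigma^*)=1-\alpha_e$. Thus $P_1(\sigma^*,v^{(0)})=1=X(\sigma^*)$, as required for $\phi_0$. Moreover,
\[
 P'_e(\sigma^*,v)=1-\alpha_{e+1}+\alpha_{e+1}\,b_{\sigma^*v^{(e)}}(\sigma^*v).
\]
For $e<K$ this equals $P_{e+1}(\sigma^*,v)$. For $e=K$ it equals $1$ if $v=v_{r'}$ and is non-positive otherwise, so it is at most $Y(\kappa v)$.

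\emph{Case $\sigma\ne\sigma^*$.} Put $d=-b_{\sigma^*}(\sigma)\in[0,2\rho]$. The values of $b$ in \eqref{eq:Pexplicit} lie in $[-2\rho,0]$. Using $\alpha_e\le2$ and $4\rho\le\gamma$, we get, for every $v$,
\[
 P_e(\sigma,v)\ge\Gamma_e(\sigma)+\beta_ed,\qquad
 P'_e(\sigma,v)\le\Gamma_{e+1}(\sigma)+\beta_ed .
\]
By \eqref{eq:beta}, this gives $P_1\ge0\ge X(\sigma)$ and $P'_e\le P_{e+1}$. Finally, $\sigma$ and $\sigma^*$ agree at fewer than $L^2$ points in \emph{all layers together}. Therefore
\[
 P'_K(\sigma,v)\le\frac{3\gamma L^2}{a}+3\rho\le\frac{9\gamma}{13}=\gamma-2\rho ,
\]
which is a lower bound for $Y$. This completes the induction.

At the root, \eqref{eq:ports} gives $X(v_0)=Y(v_R)=1$ and $Y(v)\le\gamma\le1/4$ for other letters, so the boundary terms vanish too.

Before multiplication, inputs and outputs have entries in $[-1,1]$. The $c_e$ have disjoint supports, so $\|G_e\|_\infty\le3\gamma K+\beta_e\le3$. Each signal is multiplied by at most $D$ factors $\alpha_e$, whose product is at most $(1-\gamma)^{-KL}\le2$. All entries thus lie in $[-6,6]$.
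\end{proof}

\subsection{Lower bound on the number of sweeps}
Call an index $j$ \emph{regular} if $K$ does not divide $j-1$. At least $R/2$ indices are regular. The left endpoints of internal nodes are multiples of $K$, so the context $\kappa_j$ of a regular index involves only $v_0,\dots,v_{j-2}$.

\begin{lemma}[Progress in one sweep]
\label{lem:sweep}
Let $\mathcal J$ be the set of regular indices in an interval. Suppose that each $j\in\mathcal J$ is assigned an active leaf of index $j$, and that the stages of these leaves are monotone in $j$. Then $|\mathcal J|\le(2a)^D$.
\end{lemma}
\begin{proof}
The subtree of an internal node occupies consecutive stages, so the assigned leaves in it correspond to consecutive elements of $\mathcal J$. Every layer other than the first contains a regular index. Hence the layers that contain assigned leaves are consecutive. There cannot be three of them, because all odd layers are scheduled before all even layers, and so layers $e,e+1,e+2$ do not occur in monotone order. At most $2a$ children of any node therefore have assigned leaves in their subtrees.
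\end{proof}

\begin{lemma}[Pointer chasing]
\label{lem:pointer}
Let all table entries be independent and uniform in $\V$. A method with at most $N$ questions and fewer than $\frac12(K/(2a))^D$ sweeps outputs $v_R$ with probability at most $1/T$.
\end{lemma}
\begin{proof}
By fixing its random numbers and repeating its last question, we may assume that the method is deterministic and asks exactly $N$ questions.

For $j\ge2$, the word $\kappa_jv_{j-1}$ is built from $v_0,\dots,v_{j-1}$. Let $w_j(v)$ be the word obtained when the variable $v_{j-1}$ takes the value $v$. The map $w_j$ is injective and is determined by $v_0,\dots,v_{j-2}$. Call a leaf of index $j$ \emph{relevant} if its term \eqref{eq:leaf} uses one of the entries $\pi_j(w_j(v))$. For regular $j$, relevant leaves are active.

Put $\tau_1=1$. For $j\ge2$, let $\tau_j$ be the least $t\ge\tau_{j-1}$ such that question $t$ concerns a relevant leaf of index $j$, or $N+1$ if there is none. Let $\Hi_j$ consist of $v_0,\dots,v_{j-1}$ and the answers to all questions before $\tau_j$. Let $\Delta_j$ be the expected total variation distance between the law of $v_j$ given $\Hi_j$ and the uniform law. Clearly $\Delta_1=0$. We claim that
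\begin{equation}
 \Delta_j\le\Delta_{j-1}+\sqrt{N/|\V|}.
\label{eq:delta}
\end{equation}

A value of $\Hi_{j-1}$ determines the questions asked so far and the times $\tau_1,\dots,\tau_{j-1}$. The event that it occurs is the intersection of conditions \eqref{eq:chain} and conditions on single answers. Each condition involves at most one table. The tables are therefore conditionally independent given $\Hi_{j-1}$.

Let $Z_v=\pi_j(w_j(v))$ for $v\in\V$. Let $O$ denote the other entries of $\pi_j$, and $\Pi$ the other tables. Given $v_0,\dots,v_{j-2}$ and $O$, the vector $Z$ is uniform. These letters and the $N$ answers determine $\Hi_{j-1}$, so the conditional entropies satisfy
\[
 \sum_{v}H(Z_v\mid\Hi_{j-1},O)\ge H(Z\mid\Hi_{j-1},O)\ge|\V|\ln|\V|-N\ln2 .
\]
Let $\delta(v)\in[0,1]$ be the total variation distance of the law of $Z_v$ given $(\Hi_{j-1},O)$ from the uniform law. The inequalities of Pinsker and Jensen give
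\begin{equation}
 \mathbb{E}\Big[\frac1{|\V|}\sum_v\delta(v)\Big]\le\sqrt{N/|\V|}.
\label{eq:pinsker}
\end{equation}

No question $t$ with $\tau_{j-1}\le t<\tau_j$ involves $Z$. Hence $(\Hi_{j-1},O,\Pi)$ determines $\Hi_j$, including $v_{j-1}$. By conditional independence, the law of $v_j=Z_{v_{j-1}}$ given this triple is at distance $\delta(v_{j-1})$ from uniform. Convexity of the distance yields $\Delta_j\le\mathbb{E}[\delta(v_{j-1})]$. Again by conditional independence, the law of $v_{j-1}$ given $(\Hi_{j-1},O)$ is its law given $\Hi_{j-1}$. Replacing it by the uniform law changes $\mathbb{E}[\delta(v_{j-1})]$ by at most $\Delta_{j-1}$. With \eqref{eq:pinsker}, this proves \eqref{eq:delta}.

Suppose that $\tau_R\le N$. The indices $j\ge2$ whose question $\tau_j$ falls in a given sweep form an interval. By Lemma~\ref{lem:sweep}, at most $(2a)^D$ of them are regular. At least $\frac12R/(2a)^D$ sweeps would then be needed, contrary to the assumption. Thus $\tau_R=N+1$ always, and the output is a function of $\Hi_R$. It equals $v_R$ with probability at most
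\[
 \frac1{|\V|}+\Delta_R\le\frac1{|\V|}+R\sqrt{\frac{N}{|\V|}}\le\frac1T ,
\]
because $|\V|\ge2^L\ge4T^3N$ and $R\le\sqrt T$.
\end{proof}

\begin{theorem}[Lower bound for all sweep methods]
\label{thm:lower}
Let $T,N,p\ge2$ be integers with $T\ge3\bar f$, where $L=\lceil\log_2(4T^3N)\rceil$ and $\bar f=(26L^3)^{2p+2}$. There is a distribution over problems \eqref{eq:cost}--\eqref{eq:dyn} with fixed dynamics, dimension $m=2n\le6L\bar f^{\,2}$, polyhedral $1$-Lipschitz costs, and $J^*=0$, that has the following property. Any randomized method with at most $N$ questions and fewer than
\begin{equation}
 \frac12\left(\frac{T}{3\bar f}\right)^{\frac12-\frac1{p+1}}
\label{eq:bound}
\end{equation}
sweeps outputs a $1/100$-optimal first control with probability at most $1/T$.
\end{theorem}
\begin{proof}
Take the problems of Sec.~\ref{sec:family} with uniformly random tables. By Lemma~\ref{lem:complete} and \eqref{eq:scale}, a $1/100$-optimal trajectory has $\Phi\le1/4$. Its first control contains the output signal of the root, which determines $v_R$ by Lemma~\ref{lem:sound}. The choice of $D$ gives $\bar f^D\ge f^D>T/(3\bar f)$. Since
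\[
 (K/(2a))^D=(2a)^{(p-1)D}=(\bar f^D)^{\frac12-\frac1{p+1}},
\]
Lemma~\ref{lem:pointer} completes the proof.
\end{proof}

\begin{remark}
\label{rem:exact}
At any point, a maximizing affine piece of \eqref{eq:leaf} is either zero or specified by $D+2$ letters, and so by at most $n$ bits. It gives the exact cost value and a subgradient. On these problems, such an exact evaluation counts as at most $n$ questions. The box constraints may also be dropped, since Lemma~\ref{lem:sound} does not use them.
\end{remark}

\begin{corollary}[Polylogarithmic dimension]
\label{cor:main}
For every $\eta\in(0,1/2)$ and $b\ge1$ there is a constant $C$ such that the following holds for all large $T$. Any method that uses at most $\exp((\log T)^b)$ questions or exact evaluations, and finds a $1/100$-optimal first control with probability at least $2/3$ on every problem with $1$-Lipschitz costs and $m\le(\log T)^C$, needs at least $T^{1/2-\eta}$ sweeps.
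\end{corollary}
\begin{proof}
Take $N=\lceil T\exp((\log T)^b)\rceil$ and $p=\lceil2/\eta\rceil$. Then $\bar f$ and $m$ are polylogarithmic in $T$. For large $T$, we have $n\le T$, and \eqref{eq:bound} exceeds $T^{1/2-\eta}$.
\end{proof}

\begin{remark}
The bound on methods with finitely many questions survives smoothing. Convolve each cost with a centered Gaussian of standard deviation $1/(800T\sqrt m)$ per coordinate, and add $\|z\|_2^2/(800Tm)$. This increases $J$ by between $0$ and $1/400$ on feasible trajectories, and a question about a new cost is also a question about the old one. Theorem~\ref{thm:lower} therefore gives the same number of sweeps, at accuracy $1/200$, for analytic, strongly convex costs with condition number $O(T^2m^{3/2})$.
\end{remark}

\subsection{A matching upper bound}
The $\sqrt{Tm}$ iteration bound is known \cite{nn,dong}. We include a version that uses only polynomially many questions, to show that both bounds hold in the same model. We write $\|\xi\|_M^2=\xi^\top M\xi$ and rely on the following published facts.

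\begin{lemma}[Entropic barrier]
\label{lem:barrier}
Let $\mathcal C\subset\mathbb{R}^\nu$ be a convex body. Let $\mu(\theta)$ and $\Sigma(\theta)$ be the mean and covariance of the density proportional to $e^{\theta^\top\xi}$ on $\mathcal C$. They are the gradient and Hessian of $\Psi(\theta)=\log\int_{\mathcal C}e^{\theta^\top\xi}d\xi$. This function is self-concordant, and its conjugate is a $\nu$-self-concordant barrier for $\mathcal C$ \cite{eldan,chewi}. In particular \cite{nn}:
\begin{enumerate}
\item $\|\theta\|_\Sigma\le\sqrt\nu$, and $\theta^\top(\xi-\mu)\le\nu$ for all $\xi\in\mathcal C$. If $\|\xi-\mu\|_{\Sigma^{-1}}<1$, then $\xi\in\mathcal C$.
\item For a subspace $\Ls$, let $\lambda(\theta)=\min_{\xi\in\Ls}\|\xi-\mu\|_{\Sigma^{-1}}$. If $\lambda<1$, a Newton step for $\Psi$ on $\theta+\Ls^\perp$ reduces $\lambda$ to at most $(\lambda/(1-\lambda))^2$.
\item If $\|\theta'-\theta\|_{\Sigma(\theta)}\le r<1$, the local norms at $\theta$ and $\theta'$ differ by a factor of at most $1/(1-r)$, and $\lambda(\theta')\le(\lambda(\theta)+r/(1-r))/(1-r)$.
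\end{enumerate}
\end{lemma}

We also use hit-and-run sampling \cite{lv}. Suppose that a convex body has a membership oracle, contains a known unit ball, and has diameter at most $\varrho$. The above density can then be sampled within total variation distance $\delta$, with a number of queries polynomial in the dimension, $\varrho$, $\|\theta\|_2$, and $1/\delta$.

\begin{theorem}[Upper bound]
\label{thm:upper}
For $0<\epsilon<1$, there is a method that finds an $\epsilon$-optimal trajectory of any problem \eqref{eq:cost}--\eqref{eq:dyn} with probability at least $2/3$. It uses $O(\sqrt{Tm}\,\log(2Tm/\epsilon))$ sweeps and a number of questions polynomial in $T$, $m$, and $1/\epsilon$.
\end{theorem}
\begin{proof}
Let $\nu=T(m+1)$ and $M=100\nu$. Let $\mathcal C$ be the product of the bodies $\{(z_k,y_k):z_k\in[-1,1]^m,\ \ell_k(z_k)\le y_k\le M\}$. Let $\Ls$ be the subspace defined by the equalities in \eqref{eq:dyn}, and let $c^\top\xi=\sum_ky_k$. Then $J^*$ is the minimum of $c^\top\xi$ on $\mathcal C\cap\Ls$, attained at some $\xi^*$. At the start of each sweep we will have $\theta\in-tc+\Ls^\perp$ and $\lambda(\theta)\le1/10$.

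At $\theta=0$, the density of $z_k$ is proportional to $M-\ell_k$. Its mean has entries of size at most $1/(M-1)$, and its covariance is at least $I/4$. Since the $y_k$ are free in $\Ls$, we get $\lambda(0)\le2\sqrt\nu/(M-1)\le1/20$. By item 3, we can start from $t=1/(40M\sqrt T)$ and $\theta=-tc$.

The density factorizes over stages, and membership in one factor is one question. A single sweep can thus sample all stages and produce estimates with $\|\hat\mu-\mu\|_{\Sigma^{-1}}\le0.01$ and $0.99\,\Sigma\preceq\hat\Sigma\preceq1.01\,\Sigma$. Standardized log-concave variables have bounded fourth moments. By Chebyshev's inequality, polynomially many samples make the estimates valid in all sweeps with probability at least $2/3$.

The Newton step computed from the estimates is within $1/50$ of the exact one in the local norm. By items 2 and 3, it gives $\lambda\le\frac{45}{44}(\frac1{81}+\frac1{44})\le\frac1{20}$. We then multiply $\theta$ and $t$ by $1+1/(40\sqrt\nu)$. By items 1 and 3, $\lambda\le1/10$ holds again.

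In any sweep, let $\hat\xi$ be the projection of $\hat\mu$ onto $\Ls$ in the norm of $\hat\Sigma^{-1}$. Then $\|\hat\xi-\mu\|_{\Sigma^{-1}}<1$. By item 1, $\hat\xi$ is feasible and
\begin{equation}
 \theta^\top(\xi-\hat\xi)\le2\nu\qquad\text{for all }\xi\in\mathcal C .
\label{eq:gap}
\end{equation}
Taking $\xi=\xi^*$ gives $c^\top\hat\xi\le J^*+2\nu/t$. We stop when $t\ge2\nu/\epsilon$, which takes the stated number of sweeps.

Finally, $\mathcal C$ contains the cube of half-width $1$ around the point of $\Ls$ with all $z_k=0$ and $y_k=2$. Hence \eqref{eq:gap} gives $\|\theta\|_1\le2\nu+2tT$, and each sample costs polynomially many questions.
\end{proof}

\begin{corollary}[The optimal exponent]
Let $N=T^{C}$ for a sufficiently large integer constant $C$. There are dimensions $m=T^{o(1)}$ for which the least worst-case number of sweeps needed to find a $1/100$-optimal trajectory with probability $2/3$, using at most $N$ questions, is $T^{1/2+o(1)}$.
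\end{corollary}
\begin{proof}
Take $p=\lceil\sqrt{\log T/\log\log T}\rceil$. Then $\bar f$, $m$, and $T^{1/(p+1)}$ are all $\exp(O(\sqrt{\log T\log\log T}))$. Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

\section{Conclusion and Discussion}
\label{sec:conclusion}
We have shown that convex optimal control in polylogarithmic dimension can require $T^{1/2-\eta}$ sweeps under any quasi-polynomial information budget, and that the exponent $1/2$ is best possible. This limits what the covariance schedules suggested in \cite{hassan} can achieve in the worst case. The limit applies equally to every other sweep method within the budget.

Two consequences concern computation. First, a batch of simultaneous cost evaluations can be sorted into one sweep. Parallel-in-time solvers with polynomially many evaluations therefore need $T^{1/2-\eta}$ sequential rounds on these problems, so the logarithmic span of linear quadratic control \cite{sarkka} does not extend to them. Second, a method that evaluates every stage in every sweep needs $T^{3/2-\eta}$ evaluations. Our $\Phi$ is a sum of at most $T$ Lipschitz convex terms in at most $n$ variables each, so the algorithm of \cite{dong}, which jumps between terms, needs only $T(\log T)^{O(1)}$. Working in full passes thus costs a polynomial factor.

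The results are asymptotic and concern the worst case. The hard problems are time-varying, their costs have long descriptions, and their dimension grows with $T$. Accuracy is measured in the total cost rather than per stage. We make no claim for fixed dimension or for uniformly well-conditioned costs, and we have not shown that FHDP itself attains the upper bound.

\end{document}
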